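\documentclass[12pt, a4paper, fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\vspace{-1cm} A data-rate theorem for Networked Control Systems with non-distributed plants and no acknowledgment channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A necessary and sufficient condition is derived for stabilizing a noisy linear time-invariant plant over a chain of finite-rate networks, in the mean square sense or in a higher moment. The noise must have a density and a finite moment of slightly larger order. The networks delay, truncate and drop packets according to a common finite irreducible Markov chain. Delays are bounded and known to the receiver, and delivered bits are correct. Apart from a local connection from the actuator to the sensor there is no side channel, so all acknowledgments have to share the packets with the data. It is shown that this does not reduce the set of stabilizable plants, even if a packet consists of a single bit.
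\end{abstract}

\section{Introduction}
Whether a networked control system can be stabilized depends on what the transmitters know about the fate of their packets, see \cite{Schenato}. In \cite{Palmisano} this knowledge is provided without a TCP-like protocol. The plant is non-distributed, meaning that the actuator can report its receptions to the sensor, and the acknowledgment is appended to the measurement. Appending it is free as long as packets carry real numbers. If they carry a few bits, an acknowledgment displaces data and is exposed to the same drop-outs.

Here the stabilizable plants are determined exactly for such a loop with finite packets, Markov drop-outs and bounded known delays (Theorem~\ref{thm}). They are the same as if every node knew the behavior of all networks in advance. For example, a noisy first-order plant with unstable pole $a$ can be stabilized in the mean square sense over one-bit networks with independent drop-outs of probabilities $p_i$ if and only if $a^2(1+3p_i)<4$ for all $i$. The closest earlier results are the data-rate theorems for random rates in \cite{Martins}, \cite{Minero09}, \cite{YouXie} and \cite{Minero13}. There are three main differences:
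\begin{itemize}
\item Those theorems concern one network whose encoder knows the realized rates or receives ideal acknowledgments. Here any number of possibly correlated networks are connected in series, and no transmitter has such side information, except that the sensor knows what the actuator has received.
\item Every bit used by the protocol is counted as part of the data rate.
\item The condition is exact for plants of every order. The necessary and the sufficient conditions in \cite{Minero09} and \cite{Minero13} agree for first-order plants but not in general.
\end{itemize}

Acknowledgments matter because feedback strictly improves the delay exponent of an erasure channel \cite{Sahai08}, and this exponent governs moment stability \cite{SahaiMitter}. The two obvious ways of transmitting them lose too much. A header bit in every packet lowers the rate and leaves nothing of a one-bit packet. If instead a small fraction $\delta$ of the time steps is reserved, all acknowledgments within $t$ steps are lost with probability $p^{\delta t}$, which is too large for a scheme that has to wait for them.

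Other approaches assume that some link is generous. In \cite{SahaiMitter} acknowledgments are sent through the plant, using a perfect link from the controller to the actuator. In \cite{GuptaMartins} the link to the actuator drops packets, but packets carry real numbers. In \cite{Sahai07} the delay exponent of ideal feedback is recovered at sufficiently high rates over a lossy reverse link that carries no data. For loops with two noisy discrete channels, necessary conditions and sufficient conditions that differ in general are given in \cite{YukselBasar}.

The main obstacle is that the nodes have to switch between protocol traffic and data, while exact agreement on a switching time cannot be reached over lossy links \cite{HalpernMoses}. The new element is a gradual switch. The nodes agree approximately on a real number that fixes the share of time spent on each task. Blocking the protocol then requires about as many drop-outs as the protocol occupies time steps, and disagreement wastes only a small fraction of the time. Several components are known: counting exchanged messages to obtain approximate agreement \cite{VargheseLynch}, the alternating bit \cite{Bartlett}, rateless codes completed by a request for single bits \cite{Sahai08,Sahai07}, adaptive quantization and the entropy power argument \cite{NairEvans,Minero09}, and serving the largest backlog first \cite{StolyarRamanan}.

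The result concerns stabilizability only. All nodes, including the actuator, may perform arbitrary computations, and the block lengths and moment bounds of the construction are very large. Bit errors and parallel routes are not considered.

\section{Problem formulation}\label{sec:problem}
\subsection{Control loop}
The plant is
\begin{align}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k
\end{align}
with $x_k\in\mathbb{R}^n$, where $(A,B)$ is stabilizable and $(A,C)$ is detectable. The eigenvalues of $A$ with modulus at least $1$ are $\lambda_1,\dots,\lambda_{n_u}$. They are counted with algebraic multiplicity and ordered by decreasing modulus, with conjugate pairs adjacent.

A number $\eta\geq2$ is fixed, and the loop is called stable if $\sup_k\E|x_k|^\eta<\infty$. The vectors $x_0,w_0,w_1,\dots,v_0,v_1,\dots$ are independent and have uniformly bounded moments of some order $\bar\eta>\eta$. The $w_k$ are identically distributed, and $x_0$ and $w_0$ have densities with finite differential entropy.

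The loop consists of the nodes $0,\dots,N$ and $N\geq1$ networks, where network $i$ leads from node $i-1$ to node $i$. Node $0$ is the sensor and node $N$ is the actuator. The loop of \cite{Palmisano} has $N=2$ with the controller as node $1$.

At every time step $k$, node $i-1$ sends a packet of $\bar R\geq1$ bits. Its first $R_i(\sigma_k)$ bits reach node $i$ at time step $k+\tau_i(\sigma_k)$, where $\sigma_k$ is the state of the networks and
\begin{align}
R_i(\sigma_k)\in\{0,\dots,\bar R\},\qquad \tau_i(\sigma_k)\in\{0,\dots,\bar\tau\}.
\end{align}
The case $R_i(\sigma_k)=0$ is a drop-out. The number of successive drop-outs need not be bounded. As in \cite{Palmisano}, the nodes share a clock and a receiver knows when a delivered packet was sent.

\subsection{Information sets}
For $i\geq1$, the information set $\mathcal I_k^{(i)}$ consists of everything delivered to node $i$ up to time step $k$, with sending and arrival times. Since the plant is non-distributed, the sensor has
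\begin{align}
\mathcal I_k^{(0)}=\big\{y_0,\dots,y_k,\ \mathcal I_{k-1}^{(N)}\big\}.\label{eq:info}
\end{align}
The packet sent by node $i<N$ at time step $k$ may be any measurable function of $\mathcal I_k^{(i)}$, and $u_k$ may be any function of $\mathcal I_k^{(N)}$.

\subsection{Transition probabilities}
The process $\sigma=(\sigma_0,\sigma_1,\dots)$ is a finite irreducible Markov chain with transition matrix $\Psi$. It is independent of $x_0$ and of the noise. For $s>0$, let $\rho_i(s)\in(0,1]$ be the spectral radius of the matrix with entries $2^{-sR_i(\sigma')}\Psi(\sigma',\sigma'')$, and let
\begin{align}
\rho(s)=\max_i\rho_i(s).
\end{align}
Each of these matrices has a positive Perron eigenvector. Therefore there is $c_s\geq1$ such that
\begin{align}
c_s^{-1}\rho_i(s)^t\leq\E\Big\{2^{-s\left(R_i(\sigma_k)+\dots+R_i(\sigma_{k+t-1})\right)}\,\Big|\,\sigma_0,\dots,\sigma_k\Big\}\leq c_s\,\rho_i(s)^t\label{eq:perron}
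\end{align}
for all $i$, $k$ and $t$. By \eqref{eq:perron} and H\"older's inequality, $\ln\rho_i$ is convex, hence continuous. It is also non-increasing.

\section{Controller design}
\subsection{Stabilizability condition}
\begin{theorem}\label{thm}
Under the assumptions of Section~\ref{sec:problem}, the following statements are equivalent:
\begin{itemize}
\item[(a)] The loop can be stabilized with the information sets $\mathcal I_k^{(i)}$.
\item[(b)] The loop can be stabilized if every node additionally knows the whole sequence $\sigma$ in advance.
\item[(c)] For all $i=1,\dots,N$ and $q=1,\dots,n_u$,
\begin{align}
|\lambda_1\cdots\lambda_q|^{\eta/q}\,\rho_i(\eta/q)<1.\label{eq:cond}
\end{align}
\end{itemize}
If $y_k=x_k$ and $w_k$ is bounded, the equivalence also holds with $\mathcal I_{k-1}^{(N)}$ removed from \eqref{eq:info}.
\end{theorem}

Condition \eqref{eq:cond} depends neither on the delays nor on the correlation between different networks. For packets of $R_i$ bits that are dropped independently with probability $p_i$, it applies with $\rho_i(s)=p_i+(1-p_i)2^{-sR_i}$.

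Clearly (a) implies (b). That (b) implies (c) is shown next by the argument of \cite{NairEvans,Minero09}. That (c) implies (a) is shown in Sections~\ref{sec:protocol} and~\ref{sec:law}. If $n_u=0$, then $u_k=0$ is stabilizing, so $n_u\geq1$ is assumed.

\subsubsection{Necessity of the condition}
Let $i$ be fixed, and first let $q$ be such that $\lambda_1,\dots,\lambda_q$ does not split a conjugate pair. The real Schur form yields $\Pi\in\mathbb{R}^{q\times n}$ of rank $q$ with $\Pi A=\tilde A\Pi$ and $|\det\tilde A|=|\lambda_1\cdots\lambda_q|$.

Let $\sigma$ be fixed, and let $Y_k$ be the $R_i(\sigma_k)$ delivered bits of the packet sent over network $i$ at time step $k$. Then $u_k$ is a function of $Y_0,\dots,Y_k$. With the differential entropy $h$, let
\begin{align}
E_k=e^{\frac2q h(\Pi x_k\,|\,Y_0,\dots,Y_{k-1})},\qquad E_w=e^{\frac2q h(\Pi w_0)}.
\end{align}
Here $E_w>0$, since $w_0$ has finite entropy and a finite second moment. Conditioning on $Y_k$ lowers the entropy by at most $R_i(\sigma_k)\ln2$, and $w_k$ is independent of $x_k,Y_0,\dots,Y_k$.

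The entropy power inequality states that $e^{2h(X+X')/q}\geq e^{2h(X)/q}+e^{2h(X')/q}$ for independent $X,X'\in\mathbb{R}^q$, see \cite{CoverThomas}. Applying it for each value of $Y_0,\dots,Y_k$, and averaging with the convex function $t\mapsto\ln(e^t+E_w)$, yields
\begin{align}
E_{k+1}\geq|\det\tilde A|^{2/q}\,2^{-2R_i(\sigma_k)/q}E_k+E_w.\label{eq:epi}
\end{align}
The Gaussian entropy bound gives $\E\{|\Pi x_k|^2\,|\,\sigma\}\geq qE_k/(2\pi e)$. Now \eqref{eq:epi} is iterated. Since $t\mapsto t^{\eta/2}$ is convex and superadditive, averaging over $\sigma$ with \eqref{eq:perron} results in
\begin{align}
\E|\Pi x_k|^\eta\geq c_{\eta/q}^{-1}\Big(\frac{qE_w}{2\pi e}\Big)^{\eta/2}\ \sum_{t=0}^{k-1}\Big(|\det\tilde A|^{\eta/q}\rho_i(\eta/q)\Big)^t.
\end{align}
This is bounded only if \eqref{eq:cond} holds.

For the remaining values of $q$, \eqref{eq:cond} is written as
\begin{align}
f(q)=\eta\ln|\lambda_1\cdots\lambda_q|+q\ln\rho_i(\eta/q)<0.
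\end{align}
If $q$ splits a pair, then $q-1$ and $q+1$ do not, and $|\lambda_q|=|\lambda_{q+1}|$. The second term of $f$ is convex in $q$, so $2f(q)\leq f(q-1)+f(q+1)<0$ for $q\geq2$. For $q=1$, monotonicity of $\rho_i$ gives $2f(1)\leq f(2)<0$.

\subsection{Constructing the protocol}\label{sec:protocol}
Let finitely many pairs $(\theta,s)$ of positive numbers with $e^\theta\rho(s)<1$ be given. It is shown that there are a constant $c$ and arbitrarily large integers $G$ for which a deterministic protocol with the following properties exists, where $b=G^2$:
\begin{itemize}
\item[(P1)] Time is divided into rounds that start at $0=t_0<t_1<\dots$. The $t_j$ are stopping times of $\sigma$ and do not depend on the transmitted messages. Whether a round starts at time step $k$ is determined by $\mathcal I_{k-1}^{(N)}$.
\item[(P2)] At time step $t_j$ the sensor may choose any message $M_j\in\mathbb{F}_2^b$. This message is determined without error by $\mathcal I_{t_{j+N}-1}^{(N)}$.
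\item[(P3)] For each given pair, the durations $T_j=t_{j+1}-t_j$ satisfy
\begin{align}
\E\big\{e^{\theta T_j}\,\big|\,\sigma_0,\dots,\sigma_{t_j}\big\}\leq2^{\,sb+cG\ln^2G}.
\end{align}
\end{itemize}

Actuator and sensor are treated as one node $0$, so the nodes form a ring. Every node uses a received packet only from the next time step on, which is possible for node $0$ due to \eqref{eq:info}. Rounds consist of frames, and frames consist of slots. With $L=2N$, an integer $P$ is fixed such that
\begin{align}
P\geq7L+6,\qquad e^\theta\rho(s)^{1-7/P}<1\quad\text{for all given pairs}.\label{eq:P}
\end{align}
Furthermore $K=4(2P+1)^{P^2}$. A slot has $F$ time steps and a frame has $P^2$ slots, so its length is $G=P^2F$. Only $F$ is made large in what follows.

\subsubsection{Slots}\label{sec:slot}
A packet that arrives after the end of the slot in which it was sent is discarded. The most recent packet of a node is the one with the latest sending time among those it has received in the current slot. A slot can be used to send a bit $\alpha$ over network $i$ as follows, where only the first bit of each packet matters:
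\begin{itemize}
\item Node $i-1$ starts by sending $\alpha$ repeatedly. All other nodes start by sending $0$ repeatedly.
\item An \emph{event} occurs at a node when the bit in its most recent packet changes. Before the first arrival this bit is taken to be $0$, except at node $i$. There the first arrival is always an event, and its bit is read as $\alpha$.
\item At each event a node inverts the bit it is sending.
\end{itemize}
The first event can occur only at node $i$, and each event enables exactly one further event, at the next node of the ring. So the events occur in cyclic order, and node $i-1$ does not invert its bit before node $i$ has read it.

The \emph{count} $\kappa$ of a node is the minimum of $K$ and its number of events in the slot. By the cyclic order, the counts of any two nodes differ by at most $1$, and node $i$ has read $\alpha$ correctly if any count is positive. The counts do not depend on $\alpha$.

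The slot is called \emph{full} if all counts equal $K$. Let its time steps be numbered $0,\dots,F-1$, let $k_0=0$, and let $k_\mu$ be the step following the $\mu$-th event in the ring, or $F$ if there is no such event. On the network that has to cause the $\mu$-th event, all packets sent at the steps $k_{\mu-1},\dots,k_\mu-\bar\tau-2$ are dropped. If the slot is not full, then $k_{NK}=F$, so these intervals contain at least $F-NK(\bar\tau+1)$ steps in total.

By \eqref{eq:perron}, $t$ successive drop-outs have conditional probability at most $c_s\rho(s)^t$. Summing over all values of $k_1,\dots,k_{NK}$ shows that, given $\sigma$ up to the first step of the slot,
\begin{align}
\Prob(\text{slot not full})\leq\beta_0=\big(c_s(F+1)\big)^{NK}\rho(s)^{F-NK(\bar\tau+1)}.\label{eq:beta0}
\end{align}
Since $\rho(s)<1$, $F$ can be taken so large that $\beta_0\leq1$.

\subsubsection{Frames}\label{sec:frame}
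A frame has the tasks $1,\dots,L+1$. For $i=1,\dots,N$, each of the tasks $i$ and $N+i$ is to send one bit over network $i$ as in Section~\ref{sec:slot}. Task $L+1$ is to send data over all networks. What a node sends for a task may depend on the bits it has received for lower tasks. The contents are specified in Section~\ref{sec:round}.

Every node has its own \emph{level} $z\in[1,L+1]$, which is set to $1$ at the start of each frame. In slot $p=0,\dots,P^2-1$, let $\chi\in[0,1)$ be the fractional part of $p/P$. The node computes
\begin{align}
l=\lfloor z+\chi\rfloor,\qquad m=P\operatorname{dist}(z+\chi,\mathbb{Z}),\qquad \phi=\min\big(1,\max(0,m-1)\big)
\end{align}
and proceeds as follows:
\begin{itemize}
\item It acts during the slot as required for task $l$.
\item It accepts a bit or data received for this task if and only if $m>1/2$.
\item If $l\leq L$, it updates its level at the end of the slot according to
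\begin{align}
z\leftarrow z+\phi\,\frac{\kappa}{K}\,(l+1-z).\label{eq:level}
\end{align}
\end{itemize}
Let $X_i$ be the number of data bits that node $i$ accepts in the frame. The following properties are shown:
\begin{itemize}
\item[(F1)] The levels of any two nodes differ by at most $1/(4P)$. If some node accepts something or changes its level in a slot, all nodes perform the same task in this slot. The levels depend on $\sigma$ only.
\item[(F2)] If some level exceeds an integer $l$, the bits of the tasks $1,\dots,l$ have been accepted by their receivers. Everything that is accepted is correct.
\item[(F3)] Given $\sigma$ up to the first step of the frame, $\E\,2^{-sX_i}\leq\beta_1=2^{P^2}\beta_0^{P^2-7P}$.
\end{itemize}

In order to show (F1), let $\Delta_p$ be the largest difference of levels before slot $p$, and assume $\Delta_p\leq1/(4P)$. Then the values of $m$ differ by at most $1/4$, and all nodes compute the same $l$ if one of them has $m>1/2$. If a level changes, then $m>1$ at that node. So all nodes perform the same task $l\leq L$, and their counts differ by at most $1$.

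Since $0<l+1-z<2$ and $\phi$ has Lipschitz constant $P$ with respect to $z$, \eqref{eq:level} yields
\begin{align}
\Delta_{p+1}\leq(2P+1)\Delta_p+2/K.
\end{align}
This also holds if no level changes. With $\Delta_0=0$, induction gives $\Delta_p\leq(2P+1)^p/(KP)\leq1/(4P)$ for all $p\leq P^2$. Counts influence the levels only in slots in which all nodes follow Section~\ref{sec:slot} for the same network. Hence the levels do not depend on the transmitted contents.

(F2) is shown by induction over the slots. A node that performs task $l$ has $z>l-1$ because $\chi<1$. So the bits of all lower tasks have been accepted, and the node knows what to send. Accepted bits and data are correct by (F1) and Section~\ref{sec:slot}. If a level increases in the slot, that node has $\kappa\geq1$ and $m>1$. The receiver of task $l$ has then read its bit and has $m>3/4$, so it accepts the bit. The new level is at most $l+1$, which completes the induction.

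In order to show (F3), a slot is called a \emph{boundary slot} if $m<3$ at node $0$. At this node $z+p/P$ increases by at least $1/P$ per slot and stays in $[1,L+P+1]$. It is therefore at a distance less than $3/P$ from a given integer in at most $6$ slots. So there are at most $6(L+P+1)$ boundary slots.

In every other slot all nodes have $\phi=1$ and the same task. Such a slot is called a \emph{data slot} if $l=L+1$ and a \emph{bit slot} otherwise. A full bit slot raises the level of node $0$ to the integer $l+1>z$, so there are at most $L$ full bit slots. By \eqref{eq:P}, at most $7P$ slots are boundary slots or full bit slots. Let
\begin{align}
\Theta_p=\begin{cases}
\beta_0&\text{for a boundary slot or a full bit slot},\\
1&\text{for a bit slot that is not full},\\
2^{-sX}&\text{for a data slot in which node $i$ receives $X$ bits}.
\end{cases}
\end{align}
Whether slot $p$ is a boundary, bit or data slot is determined before it starts. The conditional expectation of $\Theta_p$ is at most $2\beta_0$ in each case. For bit slots this is \eqref{eq:beta0}. For data slots it follows from \eqref{eq:perron} applied to the first $F-\bar\tau$ steps. Therefore
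\begin{align}
\beta_0^{7P}\,\E\,2^{-sX_i}\leq\E\prod_p\Theta_p\leq(2\beta_0)^{P^2},
\end{align}
which is (F3).

\subsubsection{Rounds}\label{sec:round}
A frame is called \emph{successful} if the final level of node $0$ exceeds $L$. This is determined by the receptions of the actuator. By (F2), all $L$ bits are delivered in a successful frame. By (F1), data are accepted only in slots in which node $0$ performs task $L+1$, and thus only in successful frames. So (F3) implies that a frame fails with conditional probability at most $\beta_1$.

Let $\nu$ be the number of successful frames before the current one. Node $0$ knows $\nu$, and the tasks $1,\dots,N$ pass its parity around the ring. Every other node stores the last value it has learned, initially $0$. The stored value is $\nu$ or $\nu-1$, because the last successful frame reached every node. So the parity determines $\nu$, and a node knows $\nu$ whenever it performs a task $l>N$.

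The frames with the same $\nu$ form \emph{stage} $\nu$. In each of them, task $N+i$ carries the same bit, which is a function of what node $i-1$ knows from earlier stages. Summing up, every stage reliably delivers one bit over each network. Its last frame may also deliver data, and every node assigns all bits and data to the correct stage.

In round $j$, node $i-1$ transfers $M_{j-i+1}$ to node $i$, where messages with negative index are zero. Its data packet at step $t$ of a frame in the $\nu'$-th stage of the round is
\begin{align}
H_i(\nu',t)\,M_{j-i+1}\qquad\text{with}\quad H_i(\nu',t)\in\mathbb{F}_2^{\bar R\times b}.
\end{align}
The same matrices are used in every round. Each accepted data bit is a linear equation for the message with coefficients known to the receiver.

Let $d=\lceil\log_2G\rceil$. The stages are grouped into \emph{cycles} of $\Lambda=N^2(2d^2+1)+d$ stages, and the reliable bits of a cycle are used as follows:
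\begin{itemize}
\item Each receiver computes the dimension $D$ of the solution set of its equations from earlier cycles of the round. Using the coefficients only, it selects $d$ positions of the message whose values would lower $D$ by $\min(d,D)$. Its request consists of these positions and a flag that is set if $D\leq d$. This takes $2d^2+1$ bits.
\item The $N$ requests are passed around the ring one after the other. Then each transmitter sends the $d$ requested bits, which the receiver adds to its equations.
\item If all flags are set, the round ends with this cycle.
\end{itemize}
When a round ends, every receiver knows its message. All nodes have seen all flags, so they agree on the round to which each stage belongs. A round has at most $b$ cycles, so only finitely many matrices are needed. Levels and coefficients do not depend on the messages, so $T_j$ is a fixed function of the matrices and of $\sigma_{t_j},\sigma_{t_j+1},\dots$. This shows (P1) and (P2).

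\subsubsection{Expected value of $e^{\theta T_j}$}
It suffices to consider round $0$ with a fixed state $\sigma_0$. For the moment, let all entries of all $H_i(\nu',t)$ be independent, uniform and independent of $\sigma$, and let the data transmission of the round be continued indefinitely.

Given $\sigma$, the rows belonging to the data bits accepted by node $i$ are independent and uniform. Let $D$ be the dimension left by these rows alone. A new row lowers $D$ by one with probability $1-2^{-D}$. So the expected value of $2^{sD}[D>d]$ is multiplied by at most $2^{-s}(1+2^s/G)$, where $[\,\cdot\,]$ is $1$ if its argument is true and $0$ otherwise. A frame supplies at most $\bar RG$ rows, so (F3) yields
\begin{align}
\Prob(D>d\text{ after $p$ frames})\leq2^{sb}\beta^p\qquad\text{with}\quad\beta=e^{2^s\bar R}\beta_1.\label{eq:rank}
\end{align}
By \eqref{eq:beta0}, $\beta$ is the product of $\rho(s)^{G(1-7/P)}$ and a polynomial in $F$. Due to \eqref{eq:P}, $e^{\theta G}\beta\leq1/2$ for all large $F$.

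Let $p^*\geq1$ be the first number of frames after which $D\leq d$ at all receivers. By \eqref{eq:rank},
\begin{align}
\E\,e^{\theta Gp^*}\leq\sum_{p\geq0}e^{\theta G(p+1)}N2^{sb}\beta^p\leq2e^{\theta G}N2^{sb}.
\end{align}
The round ends at most $2\Lambda$ successful frames later. A frame fails with conditional probability at most $\beta$, so the same geometric series bounds the factor contributed by each of these waiting times by $2e^{\theta G}$. Therefore
\begin{align}
\E\,e^{\theta T_0}\leq N2^{sb}\big(2e^{\theta G}\big)^{2\Lambda+1}.\label{eq:round}
\end{align}

For fixed matrices, the left side of \eqref{eq:round} is now divided by the right side, and these ratios are summed over all states $\sigma_0$ and all given pairs. The mean of the sum is at most its number of terms, which does not depend on $G$. So there is one choice of matrices for which every ratio is at most this number. Since $\Lambda=O(\ln^2G)$, (P3) follows from the strong Markov property.

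\subsection{Constructing the control law}\label{sec:law}
Let \eqref{eq:cond} hold, and let $A-BK_u$ and $A-K_yC$ be Schur matrices. The sensor knows the past inputs by \eqref{eq:info} and computes
\begin{align}
\bar w_k=K_y(y_k-C\bar x_k),\qquad \bar x_{k+1}=A\bar x_k+Bu_k+\bar w_k,\qquad \xi_{k+1}=A\xi_k+\bar w_k
\end{align}
with $\bar x_0=\xi_0=0$. The sequences $x_k-\bar x_k$ and $\bar w_k$ depend only on $x_0$ and the noise, and their moments of order $\bar\eta$ are bounded. First, messages are defined that describe $\xi_k$. Then it is shown that the actuator can estimate $\xi_k$ with bounded error moment of order $\eta$, and finally the loop is closed.

\subsubsection{Messages}
The state space is the direct sum of the stable subspace of $A$ and one invariant subspace for each modulus among $\lambda_1,\dots,\lambda_{n_u}$. The latter are indexed by $g$ and have dimensions $n_g$. For any $a_g$ larger than the respective modulus, subspace $g$ has a norm in which $A$ has gain at most $a_g$. This norm of the $g$-component of a vector is written as $|\cdot|_g$. For every non-empty set $J$ of indices let
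\begin{align}
n_J=\sum_{g\in J}n_g,\qquad s_J=\frac{\eta}{n_J},\qquad \theta_J=\varepsilon+s_J\sum_{g\in J}n_g\ln a_g.
\end{align}
By \eqref{eq:cond} with $q=n_J$ and continuity, the $a_g$, $\varepsilon>0$ and $s_J'\in(0,s_J)$ can be chosen such that $e^{\theta_J}\rho(s'_J)<1$ for all $J$. The protocol is used for the pairs $(\theta_J,s'_J)$. With
\begin{align}
\omega=\bar\eta/\eta>1,\qquad \delta_g=6\cdot2^{-(b-G)/n_g},\qquad \gamma_J=2^{\,\bar\eta+s'_Jb+cG\ln^2G},
\end{align}
$G$ is taken so large that
\begin{align}
2^{-(\omega-1)b^2}\leq\delta_g\leq1,\qquad 6^\eta\,2^{-s_J(b-G)}\gamma_J\leq1/4\label{eq:G}
\end{align}
for all $g$ and $J$, and that $G$ bits can encode an index $g$ together with one of $b^2+2$ symbols.

At time step $t_j$ the encoder has a prediction $\hat\xi_j$ and radii $r_g\geq1$, starting with $\hat\xi_0=0$ and $r_g=1$. It computes
\begin{align}
e=\xi_{t_j}-\hat\xi_j,\qquad o_g=\max(1,|e|_g/r_g),\qquad \psi_g=r_g\,o_g^{\,\omega}\geq|e|_g
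\end{align}
and selects an index $g^*$ with the largest $\psi_g$. This index is part of $M_j$. For $g=g^*$ there are two cases:
\begin{itemize}
\item If $o_g>2^{b^2}$, then $M_j$ reports an overflow and $r_g$ is multiplied by $2^{b^2}$. This multiplies $\psi_g$ by $2^{-(\omega-1)b^2}$.
\item Otherwise $M_j$ contains $\zeta=\lceil\log_2o_g\rceil$. By the usual volume bound, the ball of radius $2^\zeta r_g$ can be covered by $(6/\delta_g)^{n_g}=2^{b-G}$ balls of radius $\delta_g2^{\zeta-1}r_g$. The remaining $b-G$ bits name a ball that contains the $g$-component of $e$. Its center is added to the prediction, and $r_g$ is replaced by $\max(1,\delta_g2^{\zeta-1}r_g)$.
\end{itemize}
In both cases the new value of $\psi_{g^*}$ is at most $\delta_{g^*}\psi_{g^*}+1$. At the end of the round, $\hat\xi_{j+1}$ is obtained by multiplying the updated prediction by $A^{T_j}$, and each radius is multiplied by $a_g^{T_j}$. So $\hat\xi_j$ is a function of $M_0,\dots,M_{j-1}$ and $t_0,\dots,t_j$.

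Let
\begin{align}
W(t)=\sum_g\sum_{k\geq t}a_g^{t-k}|\bar w_k|_g,\qquad Z(t)=1+W(t)^\omega.
\end{align}
Since $a_g>1$, Minkowski's inequality gives $\sup_t\E\,Z(t)^\eta<\infty$. The noise of round $j$ adds at most $a_g^{T_j}W(t_j)$ to the error in subspace $g$. Because $\psi_g=\max(r_g,|e|_g^\omega r_g^{1-\omega})$ and $r_g\geq1$, the values $\psi_g'$ at time step $t_{j+1}$ satisfy
\begin{align}
\psi'_g\leq2^\omega a_g^{T_j}\big(\psi_g^-+Z(t_j)\big),\label{eq:psi}
\end{align}
where $\psi^-$ is the vector $\psi$ with its entry $g^*$ multiplied by $\delta_{g^*}$.

\subsubsection{Expected value of the estimation error}
With $\Gamma=4\max_J\gamma_J$, let
\begin{align}
\Phi_J(\psi)=\prod_{g\in J}\psi_g^{\,s_Jn_g},\qquad V=\sum_J\Gamma^{|J|}\Phi_J,\qquad \tilde V=\sum_J\gamma_J\Gamma^{|J|}\Phi_J.
\end{align}
These functions are continuous and homogeneous of degree $\eta$ on the non-negative orthant, and $V(\psi)\geq\max_g\psi_g^\eta$. The terms of $\tilde V(\psi^-)$ are bounded as follows:
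\begin{itemize}
\item If $g^*\in J$, then $\gamma_J\Phi_J(\psi^-)\leq\Phi_J(\psi)/4$ by \eqref{eq:G}.
\item If $g^*\notin J$, then $\Phi_J(\psi^-)=\Phi_J(\psi)\leq\Phi_{J\cup\{g^*\}}(\psi)$, since including the largest entry does not lower a weighted geometric mean. So this term is at most a quarter of the term $J\cup\{g^*\}$ of $V(\psi)$.
\end{itemize}
Hence $\tilde V(\psi^-)\leq V(\psi)/2$. Moreover, there is a constant $c_1$ such that
\begin{align}
\tilde V(\psi+Z\mathbf 1)\leq\tilde V(\psi)+\tfrac14\max_g\psi_g^\eta+c_1Z^\eta
\end{align}
for all non-negative $\psi$ and $Z$. By homogeneity it suffices to check this for $\max_g\psi_g=1$. There it follows from uniform continuity for small $Z$, and from $\tilde V(\psi+Z\mathbf 1)\leq(1+Z)^\eta\tilde V(\mathbf 1)$ for all other $Z$.

Let $V_j$ be the value of $V(\psi)$ at time step $t_j$ before the update. Let $\mathcal G_j$ be generated by $x_0$, the entire noise and $\sigma_0,\dots,\sigma_{t_j}$. Since $\sigma$ is independent of $x_0$ and the noise, (P3) also holds given $\mathcal G_j$. With \eqref{eq:psi} this results in
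\begin{align}
\E\big\{e^{\varepsilon T_j}V_{j+1}\,\big|\,\mathcal G_j\big\}\leq\tilde V\big(\psi^-+Z(t_j)\mathbf 1\big)\leq\tfrac34V_j+c_1Z(t_j)^\eta.\label{eq:drift}
\end{align}
In order to pass from rounds to a fixed time step $k$, let
\begin{align}
S_k=\sum_j\E\big\{e^{\varepsilon t_j}V_j\,[t_j\leq k]\big\},\qquad S'_k=\sum_j\E\big\{e^{\varepsilon t_j}Z(t_j)^\eta\,[t_j\leq k]\big\}.
\end{align}
The $t_j$ are distinct integers, so $S'_k\leq\sum_{t\leq k}e^{\varepsilon t}\,\E\,Z(t)^\eta=O(e^{\varepsilon k})$. Only $j\leq k$ contributes to $S_k$, and $[t_{j+1}\leq k]\leq[t_j\leq k]$. So \eqref{eq:drift} shows that $S_k$ is finite and that $S_k\leq V_0+\frac34S_k+c_1S'_k$. Therefore $S_k=O(e^{\varepsilon k})$.

At a time step $k$ in round $j'$, the actuator uses the estimate
\begin{align}
\tilde\xi_k=A^{k-t_j}\hat\xi_j\qquad\text{with}\quad j=\max(0,j'-N+1).
\end{align}
By (P1) and (P2) it is determined by $\mathcal I_{k-1}^{(N)}$. Since $t_j\leq k<t_{j+N}$ and $\theta_{\{g\}}=\varepsilon+\eta\ln a_g$,
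\begin{align}
|\xi_k-\tilde\xi_k|_g^\eta&\leq2^\eta a_g^{\eta(k-t_j)}\big(V_j+Z(t_j)^\eta\big)\\
&\leq2^\eta e^{-\varepsilon(k-t_j)}\,e^{\theta_{\{g\}}(T_j+\dots+T_{j+N-1})}\big(V_j+Z(t_j)^\eta\big).
\end{align}
Summing the last expression over all $j$ with $t_j\leq k$ and applying (P3) $N$ times yields
\begin{align}
\E|\xi_k-\tilde\xi_k|_g^\eta\leq2^\eta\gamma_{\{g\}}^N\,e^{-\varepsilon k}(S_k+S'_k),
\end{align}
which is bounded in $k$. The stable component of $\xi_k$ is estimated by zero and has a bounded moment of order $\eta$ as well. Summing up, $\sup_k\E|\xi_k-\tilde\xi_k|^\eta<\infty$.

\subsubsection{Closing the loop}
The actuator applies
\begin{align}
u_k=-K_u\hat x_k\qquad\text{with}\quad\hat x_k=\tilde\xi_k+\sum_{t=0}^{k-1}A^{k-1-t}Bu_t.\label{eq:u}
\end{align}
The sum equals $\bar x_k-\xi_k$, so $x_k-\hat x_k=(x_k-\bar x_k)+(\xi_k-\tilde\xi_k)$ has a bounded moment of order $\eta$. Since
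\begin{align}
x_{k+1}=(A-BK_u)x_k+BK_u(x_k-\hat x_k)+w_k,\label{eq:closed}
\end{align}
the loop is stable by Minkowski's inequality. So (c) implies (a).

Finally, let $y_k=x_k$ and $|w_k|\leq w_{\max}$. The local connection can then be replaced by signaling through the plant as in \cite{SahaiMitter}. The contents, lengths and delays of the packets that reach the actuator at one time step take finitely many values. To each value an input offset $\tilde u$ is assigned such that the vectors $B\tilde u$ are more than $2w_{\max}$ apart. This is possible because $n_u\geq1$ and stabilizability imply $B\neq0$. The actuator adds the current offset $\tilde u_k$ to the input in \eqref{eq:u}.

If the sensor knows $\mathcal I_{k-1}^{(N)}$, it knows $\hat x_k$, and at time step $k+1$ it can compute
\begin{align}
x_{k+1}-Ax_k+BK_u\hat x_k=B\tilde u_k+w_k.
\end{align}
This determines $\tilde u_k$ and thus $\mathcal I_k^{(N)}$. By induction, the sensor recovers \eqref{eq:info} from its measurements alone. The offsets add only a bounded term to \eqref{eq:closed}, which completes the proof of Theorem~\ref{thm}.

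\end{document}
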